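# Optimal State Compression of General Markov Processes via Path Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The slow eigenfunctions of a Markov chain are the natural coordinates of a reduced model. We determine how accurately they can be learned from one trajectory of length $n$. For a well-conditioned eigenvalue at distance $\gamma$ from 1, the minimax squared error is $\min\{1,\gamma Q/n\}$ up to logarithmic factors, at every sample size. Here $Q$ is a squared norm of the Green function that governs intersections of independent paths. A polynomial-time method attains this rate without any assumption of low rank, reversibility or separation of time scales. On transitive reversible chains the rate agrees with the classical asymptotic information bound, yet it remains valid when almost none of the states have been visited.

## 1 Introduction

Reducing a large stochastic system starts with finding a few coordinates that carry its long-term behavior. Zhang and Wang [1] posed this as a statistical problem: observe $n$ transitions of an unknown chain on $p$ states, and estimate its leading spectral subspace. For a nearly uniform stationary law, their bound on the squared error is about $\tau p/n$ divided by a squared singular gap, where $\tau$ is the mixing time. Their lower bound matches it when $\tau$ is bounded.

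Compression matters most when $\tau$ is large, and several questions then remain. Which property of the chain determines the error? Is a low-rank model needed? Must most states be visited before the optimal rate applies? This paper answers these questions through one quantity. Let $\mathbf P$ be the transition matrix, $\mu$ its stationary law, and
$$\mathbf Z=(\mathbf I-\mathbf P+1\mu^\top)^{-1}-1\mu^\top$$
its Green function. Define
$$Q(\mathbf P)=\max\Big\{\max_x\sum_y\frac{\mathbf Z_{xy}^2}{\mu_y},\ \max_y\sum_x\frac{\mu_x\mathbf Z_{xy}^2}{\mu_y^2}\Big\}.\tag{1}$$
For a reversible chain with eigenvalues $1-\gamma_j$, where $0=\gamma_1<\gamma_2\le\cdots$, and orthonormal eigenfunctions $\psi_j$, this is $\max_x\sum_{j\ge2}\psi_j(x)^2/\gamma_j^2$. We show that an eigenfunction with relaxation rate $\gamma$ can be learned with squared error about $\gamma Q(\mathbf P)/n$.

When $n\ll p$, the output cannot be a table of values at all states. We learn instead a rule that reads the most recent observations and returns the compressed coordinates of the current state. For large $n$ the rule reads only the current state.

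### 1.1 Motivating Examples

- *Networks with hidden geometry.* Consider a lazy walk on a $d$-dimensional discrete torus whose $p$ vertices have arbitrary names, with $d\ge5$ fixed. Its relaxation times fill all scales from 1 to $\tau\asymp p^{2/d}$, and $Q(\mathbf P)\asymp p$. Up to logarithms, the squared error for the leading eigenspace is $p/(\tau n)$, whereas the bound of [1] is $\tau^3p/n$. For $d=3$, about $p^{2/3}$ steps suffice, which is the relaxation time itself.

- *Monte Carlo diagnostics.* Estimating the spectral gap $\gamma$ of a reversible chain to relative error $\epsilon$ takes about $1/(\gamma\mu_{\min}\epsilon^2)$ steps by the method of [7]. Ours takes about $\gamma Q(\mathbf P)/\epsilon^2$. This is never larger, since $Q(\mathbf P)\le1/(\gamma^2\mu_{\min})$. On the torus with $d\ge5$ it is smaller by a factor $\tau^2$.

### 1.2 Related Work

Later work on the problem of [1] covers likelihood methods [2], soft aggregation [3], block chains [4] and entrywise error [5]. These guarantees use low-rank structure and require $n\gtrsim p$. Huang et al. [6] show that a linear sample size is necessary for certain rapidly mixing models. That slow mixing can help recovery is known for two-state Gaussian hidden Markov models [11].

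The closest work in technique is by Ben-Hamou, Oliveira and Peres [8]. They estimate the size and mixing time of a graph from intersections of walks, using observed degrees and restarts. Their weighted intersection count appears in our analysis. For lazy transitive reversible chains, $\sqrt{Q(\mathbf P)}$ has the order of the intersection time [9]. Sublinear spectral clustering [10] also counts collisions, but launches walks from chosen vertices. We observe one path and know nothing about $\mu$.

Several tools are borrowed. Our balancing equation is a form of unbalanced Sinkhorn scaling [12], analyzed by a level-set argument in the spirit of [13]. Summing conditional laws to compare dependent and independent samples is the idea behind soft local times [14]. The use of the past as an instrument comes from temporal-difference learning [15].

### 1.3 Scope of This Paper

1. We aggregate path segments of length $t$ into about $Q/t^2$ meta-states that preserve all slowly varying functions simultaneously.
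2. Combining these aggregations across time scales, we estimate eigenspaces of any irreducible chain with squared error about $\gamma Q/n$.
3. We prove a matching minimax lower bound for every $n$, and a local asymptotic lower bound of the same order for each transitive reversible chain.

**Outline** Section 2 constructs the meta-states. Section 3 gives the estimator and the upper and lower bounds. Sections 4 and 5 contain the proofs.

**Notation and Preliminaries** The chain is irreducible, and the observed path may start anywhere. We are given a number $Q\ge\max\{Q(\mathbf P),1\}$. Write $\ell=\log n$, and assume that $n$ exceeds a universal constant. A probability is *negligible* if it is at most $n^{-a}$, where $a$ can be any constant fixed in advance. An event holds *with high probability* if its complement is negligible. Constants $C,c>0$ and the threshold for $n$ depend only on $a$.

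Functions may be complex. The symbol $\|\cdot\|$ denotes the norm of $L^2(\mu)$, the associated operator norm, or the $L^2$ norm of a random variable in a fresh stationary run. Put
$$\mathbf L=\mathbf I-\mathbf P,\qquad \mathbf A_T=\frac1T\sum_{s=0}^{T-1}\mathbf P^s,\qquad \|f\|_T^2=\|f\|^2+T^2\|\mathbf Lf\|^2 .$$
We have $\mathbf{ZL}=\mathbf{LZ}=\mathbf I-1\mu^\top$ and $\mathbf A_T=1\mu^\top+(\mathbf I-\mathbf P^T)\mathbf Z/T$. Consequently,
$$|f(x)|\le\|f\|+\sqrt Q\,\|\mathbf Lf\|,\qquad |\mathbf A_Tf(x)|\le\Big(1+\frac{2\sqrt Q}T\Big)\|f\|,\qquad p\le\frac1{\mu_{\min}}\le5Q.\tag{2}$$
The last bound follows by applying $\mathbf L$ to $\mathbf Z_{\cdot y}/\mu_y$. Since $\|\mathbf Z\|\le\sqrt Q$, every eigenvalue $\lambda\ne1$ satisfies $|1-\lambda|\ge Q^{-1/2}$. Finally,
$$\|f(X_s)-f(X_0)\|^2=2\operatorname{Re}\langle f,(\mathbf I-\mathbf P^s)f\rangle\le2s\|f\|\|\mathbf Lf\|\le\frac sT\|f\|_T^2.\tag{3}$$

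## 2 State Aggregation via Path Intersections

### 2.1 The Aggregation Procedure

Split the trajectory into three equal parts. To *draw $N$ blocks of length $B$* from a part, take $B$ consecutive states starting at each of the times
$$iB+U_i+U_i',\qquad i=0,\dots,N-1,\tag{4}$$
where the $U_i,U_i'$ are independent and uniform on $\{0,\dots,B-1\}$. This uses at most $(N+2)B$ steps.

A *window* $\omega$ is a sequence of $t$ consecutive states, where $t$ is a power of two. If $t=1$, its meta-state $z(\omega)$ is the state itself. For $t\ge2$, proceed as follows.

1. Draw $m=\lceil\ell^4Q/t^2\rceil$ blocks $\omega^1,\dots,\omega^m$ of length $t$ from the first part, called *landmarks*. Let $\mathcal N(\omega)$ be the set of landmarks that share a state with $\omega$. If there are none, let it contain all landmarks.

2. For positive weights $w$, put
$$q_b(\omega;w)=\frac{w_b\,1\{b\in\mathcal N(\omega)\}}{\sum_{b'\in\mathcal N(\omega)}w_{b'}}.$$
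Let $\hat\pi_b(w)$ be its average over $\lceil\ell^6m\rceil$ blocks of length $t$ from the second part. With $\beta=\ell^{-2}$, solve
$$m\,\hat\pi_b(\hat w)=\hat w_b^{-\beta},\qquad b=1,\dots,m.\tag{5}$$

3. Give a window $\omega$ the meta-state $z(\omega)=b$ with probability $q_b(\omega;\hat w)$, using fresh randomness each time.

Equation (5) says that $\hat w$ is a fixed point of $w_b\mapsto(m\hat\pi_b(w)/w_b)^{-1/(1+\beta)}$. This map contracts the distance $\|\log w-\log w'\|_\infty$ by the factor $1/(1+\beta)$. So the solution is unique and is found by iteration, provided no $\hat\pi_b$ vanishes. The proof shows that this proviso holds with high probability.

### 2.2 Upper Bounds of Aggregation Errors

Let $z_k$ be the meta-state of the window ending at time $k$, and let $\pi$ be its stationary law.

**Theorem 1 (Aggregation).** *Suppose $t\le2\sqrt Q$ and $n\ge\ell^{11}Q/t$. With high probability, $\min_b\pi_b\ge ct^2/(\ell^4Q)$, and there is a linear map $f\mapsto g_f$ from functions of states to functions of meta-states such that*
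$$\max_b|g_f(b)|\le\frac{C\sqrt Q}{T}\|f\|_T,\qquad \|g_f(z_0)-f(X_0)\|\le C\ell\sqrt{\frac{t-1}T}\,\|f\|_T\tag{6}$$
*for all $f$ and all powers of two $T\in[t,2\sqrt Q]$.*

**Remark 1.** A slow function takes similar values on two intersecting windows, unless it happens to jump inside one of them. The balancing step prevents the few landmarks that contain a jump from attracting much probability.

## 3 Optimal Estimation of the Compressed State Space

### 3.1 A Multiscale Spectral Method

For $\lambda\in\mathbb C$, write
$$\gamma=|1-\lambda|,\qquad\delta=\sqrt{\gamma Q/n},\qquad\varepsilon(\lambda)=\ell^{14}\delta.$$
Call $\lambda$ *admissible* if it lies on the grid $(\mathbb Z+i\mathbb Z)/n$, with $\frac12Q^{-1/2}\le\gamma\le\frac12$ and $\varepsilon(\lambda)\le\frac12$.

Let $t\ge1$ be the smallest power of two that is at least $\ell^{20}Q/n$. The candidate features are $y_k=g(z_k)$, where $z$ is the aggregation at length $t$. We write $\|g\|=\|y_0\|$. For each admissible $\lambda$, let $H$ be the power of two in $(1/(2\gamma),1/\gamma]$, and proceed as follows.

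1. For each $T=t,2t,4t,\dots,H$, draw $N_T=\lfloor n/(12T)\rfloor-2$ blocks of length $4T$ from the third part. Index each block by $-T+1,\dots,3T$, and compute
$$\Delta_T=a_T-a_{2T},\qquad\text{where}\quad a_T=\frac1T\sum_{s=0}^{T-1}\lambda^{-s}y_{t-1+s}.$$

2. Let $t_T$ be the largest power of two not exceeding $\max\{1,T/\ell^5\}$. Let $z'$ be the meta-state, for the aggregation at length $t_T$, of the window ending at time 0. Group the blocks by $z'$ and replace each $\Delta_T$ by its group mean. Let $\hat M_T^2$ be the average squared modulus of the results.

3. Over the blocks with $T=t$, let $\hat\rho^2$ be the average of $|y_0-y_{t-1}|^2+|y_0-a_t|^2$, and let $\|g\|_{\rm emp}^2$ be the average of $|y_0|^2$.

4. Diagonalize the Hermitian form $\hat R(g)^2=\hat\rho^2+\sum_T\hat M_T^2$ relative to $\|g\|_{\rm emp}^2$. Let $\hat S_\lambda$ be the span of the eigenvectors with eigenvalue at most $(\ell^{13}\delta)^2$.

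The method takes time polynomial in $n$ and uses only equality tests between observed states.

**Remark 2.** For an exact eigenfunction, $\Delta_T$ has conditional mean zero and variance of order at most $\gamma T$. There are about $Q/T^2$ groups and $n/T$ blocks. The noise in $\hat M_T^2$ is therefore about
$$\gamma T\cdot\frac{Q}{T^2}\cdot\frac Tn=\frac{\gamma Q}n$$
at every scale. The coarse aggregations are used only to test candidates, so their approximation errors do not bias the result.

### 3.2 Upper Bounds of Estimation Errors

**Theorem 2 (Upper Bound).** *For every irreducible chain, with probability at least $1-1/n$, the following hold for all admissible $\lambda$.*

*(a) For each $g\in\hat S_\lambda$ there is a function $f$ of the state with*
$$\|g(z_0)-f(X_0)\|+\gamma^{-1}\|(\mathbf P-\lambda)f\|\le\varepsilon(\lambda)\|g\|.$$

*(b) If $\|(\mathbf P-\lambda)f\|\le\gamma\delta\|f\|$ for all $f$ in a subspace $S$, then $\dim\hat S_\lambda\ge\dim S$.*

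Now let $\lambda_*\neq1$ be a semisimple eigenvalue whose eigenspace $S$ has dimension $r$. Let $\mathbf G$ be the reduced resolvent: it vanishes on $S$ and inverts $\mathbf P-\lambda_*$ on the complementary invariant subspace. Put
$$\gamma_*=|1-\lambda_*|,\qquad\kappa=\gamma_*\|\mathbf G\|\ge1,\qquad\varepsilon_*=\varepsilon(\lambda_*).$$
For a reversible chain, $\gamma_*/\kappa$ is the distance from $\lambda_*$ to the rest of the spectrum. Thus $\kappa$ measures a *relative* gap, and it is bounded for the leading eigenspace of the torus. Angles between subspaces are computed by viewing $g(z_0)$ and $f(X_0)$ as random variables.

**Corollary 1 (Eigenspaces).** *Suppose $\gamma_*\le1/4$ and $\kappa\varepsilon_*\le1/20$. Let $\mathcal D$ be any set of admissible points within $\gamma_*/(2\kappa)$ of $\lambda_*$ that contains a grid point nearest to $\lambda_*$. Let $\hat S$ have the largest dimension among $\hat S_\lambda$, $\lambda\in\mathcal D$. On the event of Theorem 2, $\dim\hat S=r$ and*
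$$\|\sin\Theta(\hat S,S)\|^2\le16\kappa^2\,\frac{\gamma_*Q}n\,\log^{28}n.\tag{7}$$

**Corollary 2 (Spectral Gap).** *Suppose the chain is reversible with second largest eigenvalue $\lambda_*$, and $\gamma_*\le1/4$, $\varepsilon_*\le1/4$. Let $\hat\lambda=1-\hat\gamma$ be the largest real admissible $\lambda<1$ with $\hat S_\lambda\ne\{0\}$. On the event of Theorem 2,*
$$|\hat\gamma/\gamma_*-1|\le2\sqrt{\gamma_*Q/n}\,\log^{14}n.$$

**Remark 3.** The set $\mathcal D$ specifies which eigenvalue is wanted. In the setting of Corollary 2, one may take the admissible points within $3\hat\gamma\varepsilon(\hat\lambda)$ of $\hat\lambda$. The condition $\gamma_*\le1/4$ can always be met by passing to $(7\mathbf I+\mathbf P)/8$, which is simulated by repeating observations at random.

### 3.3 Lower Bounds

Let $\mathcal P_{\gamma,Q}$ be the class of irreducible chains with $Q(\mathbf P)\le Q$ for which $1-\gamma$ is a simple eigenvalue with $\kappa\le2$. Let $\psi$ be its eigenfunction. In this subsection the observed path is stationary.

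**Theorem 3 (Minimax Lower Bound).** *Let $\gamma\le1/4$, $Q\ge16/\gamma^2$ and $n\ge1$. Then*
$$\inf_{\hat y}\sup_{\mathbf P\in\mathcal P_{\gamma,Q}}\mathbb E\sin^2\angle\big(\hat y(X_{-n+1},\dots,X_0),\ \psi(X_0)\big)\ge c\Big(\frac{\gamma Q}n\wedge1\Big).$$
*The infimum is over all possibly randomized rules $\hat y$ learned from $n$ transitions. The angle is measured in a fresh stationary run.*

Together, Corollary 1 and Theorem 3 determine the minimax rate for every $n$, up to logarithms. The next result shows that this rate is not caused by a few unfavorable chains.

**Theorem 4 (Local Lower Bound).** *Let $\mathbf P$ be reversible with second largest eigenvalue $\lambda_*>0$. For $\mathbf P'$ near $\mathbf P$, let $S'$ be the invariant subspace of the eigenvalues near $\lambda_*$. Every sequence of estimators $\hat S_n$ with values in the $r$-dimensional subspaces of $L^2(\mu)$ satisfies*
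$$\lim_{a\to\infty}\liminf_{n\to\infty}\sup_{\|\mathbf P'-\mathbf P\|\le a/\sqrt n}n\,\mathbb E_{\mathbf P'}\|\sin\Theta(\hat S_n,S')\|_F^2\ \ge\ \mathcal I:=\sum_x\mu_x\sigma^2(x)\sum_{j:\gamma_j\ne\gamma_*}\frac{\psi_j(x)^2}{(\gamma_j-\gamma_*)^2},$$
*where $\sigma^2(x)=\sum_{j:\gamma_j=\gamma_*}\operatorname{Var}(\psi_j(X_1)\mid X_0=x)$. If $\mathbf P$ is transitive, then $\mathcal I\ge\gamma_*Q(\mathbf P)$.*

**Remark 4.** On each transitive reversible chain, (7) with $Q=Q(\mathbf P)$ bounds the squared Frobenius error by $16r\kappa^2\ell^{28}\,\mathcal I/n$. It does so from essentially the first sample size at which that bound is small. We have not optimized the logarithmic exponents. The method needs an upper bound on $Q(\mathbf P)$, and on inhomogeneous chains the maxima in (1) may be conservative.

## 4 Proofs of Main Results

We use Lemmas 1 and 2 from Section 5. A random linear map $\xi$ between Hilbert spaces, determined by a stationary block and auxiliary randomness, has *size $\alpha$ and leverage $K$* if:

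- $\mathbb E|\xi v|^2\le\alpha^2$ for every unit vector $v$;
- its operator norm is at most $\alpha\sqrt K$ with high probability, and always at most $\alpha n^C$.

### 4.1 Proof of Theorem 1

For $t=1$, take $g_f=f$ and use (2). Let $t\ge2$ and $D=Q/t^2$, and let $\nu$ be the law of a stationary window. The hypotheses give $Q\le n^2$ and ensure that all blocks fit in their parts.

*Step 1: intersections.* Define
$$J(\omega,\omega')=\frac1{t^2}\sum_{s,s'}\frac{1\{\omega_s=\omega'_{s'}\}}{\mu(\omega_s)}.$$
Its mean over either argument under $\nu$ is 1. If $\omega'$ starts from $x$, its mean is $t^{-1}\sum_s\phi_x(\omega_s)$, where $\phi_x(y)=(\mathbf A_t)_{xy}/\mu_y$.

By (2), $\|\phi_x\|\le C\sqrt D$ and $\max\mathbf A_t\phi_x\le CD$. Lemma 1 and a union bound over $x$ show that all these means are at most $CD\ell$, outside a negligible set of windows $\omega$. For each remaining $\omega$, Lemma 1 again gives $J(\omega,\cdot)\le CD\ell^2$ with high probability. Lemma 2, applied to $\sqrt{J(\omega,\cdot)}$, then gives with high probability
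$$m/2\le\sum_bJ(\omega,\omega^b)\le2m.\tag{8}$$

By Fubini's theorem and Markov's inequality, with high probability over the landmarks, (8) fails only on a set of negligible $\nu$-measure. Integrate $\sum_{b\in E}J(\omega,\omega^b)$ over the complement of this set. Since $J\le5Q$, the integral lies between $|E|/2$ and $|E|$. Hence every set $E$ of landmarks satisfies
$$\nu\{\mathcal N(\omega)\cap E\ne\emptyset\}\ge\frac{|E|}{4m},\qquad\nu\{\mathcal N(\omega)\subseteq E\}\le\frac{3|E|}m.\tag{9}$$

*Step 2: balance.* Let $\pi_b(w)=\mathbb E_\nu q_b(\omega;w)$, and let $w^*$ solve (5) with $\pi_b$ in place of $\hat\pi_b$.

Put $E_s=\{b:\log w^*_b\ge s\}$. A window with a neighbor in $E_{s+\log m}$ sends at least half its mass to $E_s$. Thus (9) gives
$$|E_{s+\log m}|\le8e^{-\beta s}|E_s|.$$
Put $E'_s=\{b:\log w_b^*\le-s\}$. A window with a neighbor outside $E'_{s-\log m}$ sends at most $1/m$ to each member of $E_s'$. Thus (9) also gives
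$$e^{\beta s}|E'_s|\le|E'_s|+3|E'_{s-\log m}|.$$
Once $e^{\beta s}\ge16$, both cardinalities at least halve whenever $s$ increases by $\log m$. Since $\log m\le\ell$, we get $|\log w_b^*|\le C\ell^2$ for all $b$. Therefore $c/m\le\pi_b(w^*)\le C/m$.

Condition on the first part of the path. Lemma 2, applied to $\sqrt{q_b(\cdot;w^*)}$ with leverage $Cm$, gives
$$|\hat\pi_b(w^*)/\pi_b(w^*)-1|\le C\ell^{-5/2}\le\beta/2$$
for all $b$. Let $b$ maximize $\hat w_b/w_b^*$. Then $\hat\pi_b(\hat w)\ge\hat\pi_b(w^*)$, so $\hat w_b^{-\beta}\ge e^{-\beta}(w_b^*)^{-\beta}$. The largest ratio is therefore at most $e$. Likewise the smallest is at least $1/e$. It follows that
$$c/m\le\pi_b=\pi_b(\hat w)\le C/m.\tag{10}$$

*Step 3: approximation.* Let $\tilde f=\mathbf A_tf$, and let $g_f(b)$ be the value of $\tilde f$ at the last state of $\omega^b$. Let $\Phi(x)$ be the functional $f\mapsto\tilde f(x)$ on the Hilbert space with norm $\|\cdot\|_T$. By (2),
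$$|\Phi(x)|+t\,|\mathbf L\Phi(x)|\le C\sqrt Q/T.\tag{11}$$
This proves the first bound in (6).

For a window, let $\xi f$ list the increments of $\tilde f$ over all dyadic intervals $[i2^j,(i+1)2^j]\subseteq[0,t-1]$. Each $\tilde f(\omega_s)-\tilde f(\omega_0)$ is a sum of at most $\log_2t$ of these increments. So the squared diameter of $\tilde f$ on the window is at most $C\ell|\xi f|^2$. By (3), $\xi$ has size $C\sqrt{\ell t/T}$.

By (11), over $t$ steps the process $\Phi(X_s)$ is a martingale bounded by $C\sqrt Q/T$ plus a drift of total length at most $C\sqrt Q/T$. At each dyadic level, the conditional expectation of the sum of the remaining squared increments is therefore at most $CQ/T^2$. Lemma 1 now bounds the squared Hilbert–Schmidt norm of $\xi$ by $C\ell^2Q/T^2$ with high probability. Thus $\xi$ has leverage $C\ell D$. Lemma 2, applied to the landmarks, gives
$$\frac1m\sum_b|\xi(\omega^b)f|^2\le C\ell\,\frac tT\|f\|_T^2\qquad\text{for all }f.$$

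When $\omega$ intersects its assigned landmark, $|g_f(z_0)-\tilde f(X_0)|$ is at most the sum of their two diameters. By (10), this contributes at most $C\ell^2(t/T)\|f\|_T^2$ to the mean square. Windows that meet no landmark have negligible probability, and (11) bounds their contribution. Finally, $\|f-\tilde f\|\le t\|\mathbf Lf\|\le(t/T)\|f\|_T$. A union bound over $T$ completes the proof. □

### 4.2 Proof of Theorem 2

There are $O(n^2)$ admissible points, so it suffices to prove the claims with high probability for a fixed $\lambda$. Admissibility gives
$$\gamma n\ge\ell^{28},\quad t\le H\le2\sqrt Q\le n,\quad t-1\le2\ell^{20}Q/n,\quad t_T\ge T/(2\ell^5),\quad N_T\ge cn/T.$$
In particular, Theorem 1 applies at all lengths used. Condition on the first two parts of the path and assume its conclusions. For the aggregation at length $t$, they give
$$\|g_f(z_0)-f(X_0)\|\le C\ell^{11}\delta\|f\|_H,\qquad\max_b|g_f(b)|\le C\gamma\sqrt Q\,\|f\|_H.\tag{12}$$

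Define the defect
$$d(g)=\min_f\big\{\|g(z_0)-f(X_0)\|+\gamma^{-1}\|(\mathbf P-\lambda)f\|\big\}.$$
Since $d(g)\le\|g\|$, any minimizer satisfies $\|f\|_H\le4\|g\|$. Define also the population quantities
$$\rho^2=\|y_0-y_{t-1}\|^2+\|y_0-a_t\|^2,\qquad M_T=\|\mathbb E[\Delta_T\mid z']\|,\qquad R=\rho+\sum_TM_T.$$
There are at most $C\ell$ scales $T$.

*Step 1: $d(g)\le CR$.* Put $\mathbf P_\lambda=\mathbf P/\lambda$ and $\mathbf B_T=T^{-1}\sum_{s<T}\mathbf P_\lambda^s$. For $T\le2H$, the operators $\mathbf P_\lambda^T$ and $\mathbf B_T$ have norm at most 16, and
$$\mathbf I-\mathbf P_\lambda^T=T(\mathbf I-\mathbf P_\lambda)\mathbf B_T.\tag{13}$$
Let $u(x)=\mathbb E[y_{t-1}\mid X_0=x]$. Given the past up to time 0, including $z_0$ and $z'$, the mean of $a_T$ is $\mathbf B_Tu(X_0)$. So the conditional mean of $\Delta_T$ is $v_T(X_0)$, where
$$v_T=(\mathbf B_T-\mathbf B_{2T})u=\tfrac12\mathbf B_T(\mathbf I-\mathbf P_\lambda^T)u.$$

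Set $V=\rho+\sum_T\|v_T\|$. By conditional Jensen, both $u(X_0)$ and $\mathbf B_tu(X_0)$ are within $\rho$ of $y_0$. Telescoping gives $\|u-\mathbf B_Hu\|\le2V$. Hence $f_0=\mathbf B_H^2u$ satisfies
$$\|u-f_0\|\le CV,\qquad(\mathbf I-\mathbf P_\lambda)f_0=2v_H/H.\tag{14}$$
This proves $d(g)\le CV$.

It remains to compare $V$ with $R$. By (13) and (14), $\|(\mathbf I-\mathbf P_\lambda^T)u\|\le CV$ for $T\le H$. Since $\mathbf L=(1-\lambda)\mathbf I+\lambda(\mathbf I-\mathbf P_\lambda)$, (13) also gives $T\|\mathbf L\mathbf B_T\|\le C$. Thus $\|v_T\|_T\le CV$.

Theorem 1 at length $t_T$ shows that $v_T(X_0)$ is within $C\ell^{-3/2}V$ of a function of $z'$. Conditional expectation is the best such approximation, so
$$\|v_T\|\le M_T+C\ell^{-3/2}V.$$
Summing over $T$ gives $V\le R+C\ell^{-1/2}V$, and hence $V\le2R$.

*Step 2: $R\le C\ell\,d(g)+C\ell^{10}\delta\|g\|$.* Let $f$ attain $d(g)$. Replacing every $y_k$ by $f(X_k)$ changes $\rho$ and each $M_T$ by at most $Cd(g)$. After this replacement, (13) bounds $M_T$ by $CT\|(\mathbf P-\lambda)f\|\le Cd(g)$. Also, (3) and $|\lambda^{-s}-1|\le C\gamma s$ bound $\rho$ by $C\sqrt{\gamma(t-1)}\|f\|_H\le C\ell^{10}\delta\|g\|$.

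*Step 3: sampling error.* At scale $T$ we use three random linear maps.

| Map | Norm on the domain | Size | Leverage |
|---|---|---|---|
| $g'\mapsto g'(z')$ | $\Vert g'(z')\Vert$ | $1$ | $C\ell^{14}Q/T^2$ |
| $f\mapsto\Delta_T(g_f)$ | $\Vert f\Vert_H$ | $C\ell\sqrt{\gamma T}$ | $CQ/T^2$ |
| $g\mapsto\Delta_T(g)$ | $\Vert g\Vert$ | $C$ | $C\ell^5Q/(tT)$ |

The first row follows from the lower bound on meta-state probabilities. For the second, (3) and (6) place both $a_T$ and $a_{2T}$ within $C\ell\sqrt{\gamma T}\|f\|_H$ of $f(X_0)$. Its leverage follows from (12) and $\gamma T\le1$.

For the third row, let $o_b$ be the fraction of the $2T$ meta-states in $\Delta_T$ that equal $b$. Then
$$|\Delta_T|^2\le C\sum_bo_b|g(b)|^2\le C\max_b(o_b/\pi_b)\,\|g\|^2.$$
Let $p_b(x)$ be the probability that a window starting at $x$ is assigned to $b$, so that $\|p_b\|^2\le\pi_b$. Given the past at any time, the next $t$ meta-states contribute at most $t/T$ to $o_b$. By (2), the later ones contribute at most $C\sqrt{Q\pi_b}/T$ in expectation. Lemma 1 gives $o_b\le C\ell(t+\sqrt{Q\pi_b})/T$ for all $b$ with high probability. The stated leverage follows from $1/\pi_b\le C\ell^4Q/t^2$.

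Let
$$\tilde M_T=\sup_{\|g'(z')\|\le1}\Big|\frac1{N_T}\sum_i\overline{g'(z_i')}\,\Delta_{T,i}\Big|.$$
With the expectation in place of the average, this supremum is $M_T$. With the empirical norm in the constraint, it is $\hat M_T$. Lemma 2 for the first map shows that these two norms agree within a factor 2. Hence so do $\tilde M_T$ and $\hat M_T$.

Given $g$, let $f$ attain $d(g)$ and write $g=g_f+h$. By (12), $\|h\|\le d(g)+C\ell^{11}\delta\|g\|$. Apply Lemma 2 to the first map paired with each of the other two. Uniformly in $g$,
$$\begin{aligned}|\tilde M_T-M_T|&\le C\ell\sqrt{\gamma T}\sqrt{\frac{\ell^{15}Q}{Tn}}\,\|f\|_H+C\sqrt{\frac{\ell^{15}Q}{tn}}\,\|h\|\\&\le C\ell^{17/2}\delta\|g\|+C\ell^{-5/2}\|h\|.\end{aligned}$$

At scale $t$, the maps $g\mapsto y_0$ and $g\mapsto(y_0-y_{t-1},\,y_0-a_t)$ have size $C$ and leverage $C\ell^4Q/t^2$. Lemma 2 gives
$$\tfrac12\|g\|\le\|g\|_{\rm emp}\le2\|g\|,\qquad|\hat\rho(h)-\rho(h)|\le C\ell^{-3}\|h\|.$$
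If $t=1$, then $\hat\rho=\rho=0$. If $t\ge2$, the second of these maps composed with $f\mapsto g_f$ has size $C\ell\sqrt{\gamma t}$ and leverage $CQ/t^2$. Thus $\hat\rho(g_f)+\rho(g_f)\le C\ell^{11}\delta\|g\|$. Since $\hat\rho$ and $\rho$ are seminorms, we obtain
$$\Big|\hat\rho+\sum_T\tilde M_T-R\Big|\le C\ell^{-3/2}d(g)+C\ell^{11}\delta\|g\|.$$

*Step 4: conclusion.* Steps 1–3 and Cauchy–Schwarz over the scales give, for all $g$,
$$d(g)\le C\sqrt\ell\,\hat R(g)+C\ell^{11}\delta\|g\|,\qquad\hat R(g)\le C\ell\,d(g)+C\ell^{11}\delta\|g\|.\tag{15}$$
For $g\in\hat S_\lambda$, the first inequality gives $d(g)\le C\ell^{27/2}\delta\|g\|\le\varepsilon(\lambda)\|g\|$. This is (a).

For $f\in S$ as in (b), we have $\|f\|_H\le3\|f\|$. By (12), $\|g_f\|\ge\|f\|/2$ and $d(g_f)\le C\ell^{11}\delta\|f\|$. The second inequality in (15) gives $\hat R(g_f)\le\ell^{13}\delta\|g_f\|_{\rm emp}$. The functions $g_f$ form a subspace of dimension $\dim S$, so the Courant–Fischer theorem gives (b). □

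### 4.3 Proof of Corollaries 1 and 2

A grid point $\lambda$ nearest to $\lambda_*$ is admissible. It satisfies $|\lambda-\lambda_*|\le1/n\le\gamma\delta$, because $\gamma^2Q\ge1/4$ and $\gamma n\ge4$. By Theorem 2(b), $\dim\hat S_\lambda\ge r$.

For Corollary 1, let $\boldsymbol\Pi$ be the spectral projection onto $S$. For any $\lambda\in\mathcal D$,
$$f-\boldsymbol\Pi f=\mathbf G(\mathbf P-\lambda)f+(\lambda-\lambda_*)\mathbf G(f-\boldsymbol\Pi f).$$
Hence $\|f-\boldsymbol\Pi f\|\le2\|\mathbf G\|\|(\mathbf P-\lambda)f\|$. Since $\gamma\le3\gamma_*/2$, Theorem 2(a) places each unit vector of $\hat S_\lambda$ within $3\kappa\varepsilon(\lambda)\le4\kappa\varepsilon_*<1$ of $S$. Thus $\dim\hat S_\lambda\le r$, and (7) follows.

For Corollary 2, the first paragraph gives $\hat\gamma\le\gamma_*+1/n$. By Theorem 2(a) and self-adjointness, some eigenvalue lies within
$$\hat\gamma\,\frac{\varepsilon(\hat\lambda)}{1-\varepsilon(\hat\lambda)}\le2\varepsilon_*\hat\gamma<\hat\gamma$$
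of $\hat\lambda$. This eigenvalue is not 1, so $\gamma_*\le(1+2\varepsilon_*)\hat\gamma$. □

### 4.4 Proof of Theorem 3

Choose a multiple $p$ of 4 in $[Q/8,Q/4]$. The states are pairs $(i,s)$ with index $i\le p/2$ and sign $s=\pm1$. For numbers $u_i\in[0,1/2]$ with average $\gamma$, set
$$\mathbf P_{(i,s),(i',s')}=\frac{1+(1-u_i)ss'}p,\qquad\psi(i,s)=(1-u_i)s.$$
The stationary law is uniform, and successive indices are independent and uniform.

With $\lambda=1-\gamma$, we have $\mathbf P=1\mu^\top+\lambda\boldsymbol\Pi$, where $\boldsymbol\Pi=\psi s^\top/(p\lambda)$ is a projection of norm at most $4/3$. Therefore
$$\mathbf Z=\mathbf I-1\mu^\top+\frac\lambda\gamma\boldsymbol\Pi,\qquad\mathbf G=\frac{1\mu^\top}\gamma-\frac{\mathbf I-1\mu^\top-\boldsymbol\Pi}\lambda.$$
So $Q(\mathbf P)\le2p+2/\gamma^2\le Q$ and $\kappa\le2$. These chains and all their relabelings belong to $\mathcal P_{\gamma,Q}$.

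Let $\mathcal R$ be the risk of $\hat y$ under a prior on such chains. Draw two independent stationary windows $\omega,\omega'$ of length $n$, ending at states $x,x'$. We have $1/2\le|\psi|\le1$. Apply Markov's inequality at both windows to the error of the best scalar multiple of $\hat y$. For $0<\eta\le1$, this gives
$$\mathbb P\Big(\Big|\frac{\hat y(\omega)}{\hat y(\omega')}-\frac{\psi(x)}{\psi(x')}\Big|\ge\eta\Big)\le\frac{C\mathcal R}{\eta^2},\tag{16}$$
where an undefined ratio counts as an error. The estimated ratio uses three paths with at most $3n+1$ states in all.

*Case $n\le p/16$.* Take $u_i=\gamma$, and rename $(i,s)$ as $(i,e_is)$, where the $e_i$ are independent fair signs. Let $k=\lfloor\min\{1/\gamma,\,p/(16n)\}\rfloor$. With probability at least $1-6kn/p\ge1/2$, each of the last $k\wedge n$ indices of $\omega$ occurs only once in the data.

On this event, the observed signs at those times are independent fair coins that carry no information. Reveal the true signs at all other times. If $k\ge n$, then $\psi(x)$ is still a fair coin. Otherwise it equals the sign $k$ steps earlier, flipped with probability $(1-\lambda^k)/2\ge\gamma k/4$. So the left side of (16) with $\eta=1$ is at least $\gamma k/8$. Hence $\mathcal R\ge c\min\{1,\gamma p/n\}$.

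*Case $n>p/16$.* Arrange the indices in $p/4$ pairs, and put
$$k=\min\{p/4,\lceil16\gamma n\rceil\},\qquad u=\frac{\gamma p}{4k},\qquad\theta^2=\frac{c_0p}{nu}.$$
Then $p/(128n)\le u\le1/4$, so $\theta\le1/2$ for small $c_0$. On the $j$th pair, for $j\le k$, let the two values of $u_i$ be $u(1+\theta e_j)$ and $u(1-\theta e_j)$, with independent fair signs $e_j$. Set the other $u_i$ to zero.

With probability at least $\gamma/(2u)$, the index of $x$ lies in some pair $j\le k$ and the index of $x'$ lies outside that pair. Condition on these two indices and on all prior signs except $e_j$. The two values of $e_j$ give values of $|\psi(x)/\psi(x')|$ that differ by at least $2u\theta$.

The expected number of transitions out of pair $j$ is at most $12n/p$. Each contributes at most $Cu\theta^2$ to the Kullback–Leibler divergence, so the total is at most $Cc_0\le1/2$. By Pinsker's inequality, any test of $e_j$ errs with probability at least $1/4$. Now (16) with $\eta=u\theta$ gives $\mathcal R\ge c\gamma u\theta^2\ge c\gamma p/n$. □

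### 4.5 Proof of Theorem 4

Consider $\mathbf P'=\mathbf P+\mathbf E/\sqrt n$, where $\mathbf E$ has zero row sums and vanishes wherever $\mathbf P$ does. This model is locally asymptotically normal with information form $\sum_{x,y}\mu_x\mathbf E_{xy}^2/\mathbf P_{xy}$ [17].

We apply the local asymptotic minimax theorem [18, Theorem 3.11.5]. For a differentiable parameter and a bowl-shaped loss, it bounds the local risk below by the expected loss of the derivative at a centered Gaussian $\mathbf E$ whose covariance is the inverse information. Here that Gaussian has independent rows, with
$$\operatorname{Var}(\mathbf Ef(x))=\operatorname{Var}(f(X_1)\mid X_0=x)/\mu_x.$$

Represent subspaces near $S$ as graphs of linear maps $S\to S^\perp$. In this chart, the Frobenius $\sin\Theta$ distance is $1+o(1)$ times the Hilbert–Schmidt distance as the subspaces approach $S$. Differentiating the invariance equation shows that the derivative of $S'$ is $f\mapsto-\mathbf G\mathbf Ef$. Apply the theorem to truncated squared loss and let the truncation level tend to infinity. The resulting lower bound is
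$$\sum_{j:\gamma_j=\gamma_*}\mathbb E\|\mathbf G\mathbf E\psi_j\|^2=\sum_x\frac{\sigma^2(x)}{\mu_x}\|\mathbf G1_{\{x\}}\|^2=\mathcal I.$$

For a transitive chain, the inner sum in $\mathcal I$ does not depend on $x$, and $Q(\mathbf P)=\sum_{j\ge2}\gamma_j^{-2}$. Also, $\sum_x\mu_x\sigma^2(x)=r(1-\lambda_*^2)\ge r\gamma_*$. Hence
$$\mathcal I\ge r\gamma_*\Big(\gamma_*^{-2}+\sum_{\gamma_j>\gamma_*}\gamma_j^{-2}\Big)\ge\gamma_*Q(\mathbf P).\qquad\square$$

## 5 Technical Lemmas

The first lemma is a standard form of Khas'minskii's argument.

**Lemma 1.** *Let $0\le F_j\le M$ be adapted, with $\mathbb E[\sum_{j>i}F_j\mid\mathcal F_i]\le M$ for all $i\ge0$. Then $\mathbb P(\sum_jF_j>3kM)\le2^{-k}$ for every integer $k\ge0$. In particular, this applies to $\sum_{s<t}f(X_s)$ with $f\ge0$, where $M$ is its largest expectation over starting states.*

**Proof of Lemma 1.** When the partial sum first exceeds $3kM$, it is at most $(3k+1)M$. By Markov's inequality, it then gains more than $2M$ with conditional probability at most $1/2$. Induct on $k$. □

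The second lemma shows that the blocks (4) behave like independent samples, even when their spacing is far below the mixing time.

**Lemma 2 (Concentration for Blocks).** *Let $Q\le n^2$ and $B\le8\sqrt Q$. Draw $N\le n$ blocks of length $B$ from a path with any initial state. Let $\xi,\xi'$ have domains of dimension at most $n^C$, a common target space, sizes $\alpha,\alpha'$, and leverage $K\ge Q/B^2$. If $N\ge C\ell K$, then with high probability*
$$\Big\|\frac1N\sum_i\xi_i^*\xi_i'-\mathbb E\,\xi^*\xi'\Big\|\le C\alpha\alpha'\sqrt{\frac{\ell K}N},$$
*where the expectation is for a stationary block.*

**Proof of Lemma 2.** Put $D=Q/B^2$ and $\eta=\sqrt{\ell D/N}\le1/2$. Given the path up to time $iB$, block $i$ starts at $y$ with probability $\mu_yk_y(X_{iB})$, where $k_y(x)=(\mathbf A_B^2)_{xy}/\mu_y$. We first show that, with high probability,
$$\varrho(y):=\frac1N\sum_ik_y(X_{iB})\in[1-C\eta,\,1+C\eta]\qquad\text{for all }y.\tag{17}$$

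Let $h(x)=(\mathbf A_B\mathbf Z)_{xy}/(B\mu_y)$. Then $k_y-1=h-\mathbf P^Bh$, and (1) and (2) give $|h|\le10D$. For $\theta=\pm\eta/(10D)$, the function $\varphi=1+\theta h$ lies in $[1-\eta,1+\eta]$ and satisfies
$$\mathbf P^B\varphi=\varphi-\theta(k_y-1)\le\varphi\exp\{-\theta(k_y-1)/\varphi\}.$$
Hence
$$\varphi(X_{jB})\exp\Big\{\theta\sum_{i<j}\frac{k_y-1}{\varphi}(X_{iB})\Big\}$$
is a supermartingale in $j$. With high probability, the exponent at $j=N$ is at most $C\ell=C|\theta|\eta N$. Since $k_y\ge0$ and $|\varphi-1|\le\eta$, the two signs of $\theta$ give the two bounds in (17). Take a union bound over the $p\le5n^2$ states.

Now normalize $\alpha=\alpha'=1$. Set each map to zero whenever its norm exceeds $\sqrt K$. This changes the expectation negligibly. With high probability it changes no sampled block, because each block's law is at most $1/\mu_{\min}$ times the stationary law.

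Put $Y_i=\xi_i^*\xi_i'$. Let $\mathcal G_i$ be generated by the path up to time $iB$ and the auxiliary variables of the blocks up to $i-3$. Then $Y_i$ is $\mathcal G_{i+3}$-measurable. So $Y_i-\mathbb E[Y_i\mid\mathcal G_i]$ is a martingale difference sequence along each residue class modulo 3.

The sum over all $i$ of the conditional block laws is $N$ times the stationary law, weighted by $\varrho$ at the starting state. On the event (17), Cauchy–Schwarz therefore gives
$$\Big\|\frac1N\sum_i\mathbb E[Y_i\mid\mathcal G_i]-\mathbb E\,\xi^*\xi'\Big\|\le C\eta.$$
Also, $Y_iY_i^*\preceq K\xi_i^*\xi_i$ and $Y_i^*Y_i\preceq K\xi_i'^*\xi_i'$. Hence, on (17), both predictable quadratic variations of each martingale have norm at most $CNK$.

The matrix Freedman inequality [16, Corollary 1.3] concerns a $d_1\times d_2$ martingale with differences of norm at most $b$. The probability that its norm reaches $x$ while both predictable variations have norm at most $v$ is bounded by
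$$(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).$$
Apply it to each residue class with $b=2K$, $v=CNK$ and $x=C\sqrt{NK\ell}$. □
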